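\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\SN}{\mathcal{N}}
\newcommand{\ST}{\mathcal{T}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\LPoA}{\mathsf{LPoA}}
\newcommand{\LPoS}{\mathsf{LPoS}}

\title{How Much to Charge Friends Who Make Mistakes:\\
A Dichotomy for Shareable Goods under Logit Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shareable goods game of Shin, Lee, Eswaran and Procaccia, each of $n$ nodes values a good at $b$. It can buy the good at price $p<b$, or rent it from an owner within $k$ hops for a fee $a<p$. Fees are known to create efficient equilibria, but very inefficient ones remain. We ask which fees make the players \emph{select} an efficient equilibrium, in the sense of stochastic stability under logit dynamics, and we give a complete answer. If $a=b/2$ or $a\ge\max(2p/3,\,2p-b)$, then on every network and for every $k$ the stochastically stable profiles are exactly the social optima. For every other fee, their worst-case inefficiency is $\Theta(n/k)$, with constants depending on $a,b,p$, even if we take the best of them. In particular, when $b\ge 4p/3$ there is a sharp threshold at two thirds of the price.
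\end{abstract}

\section{Introduction}

A group of laboratories can get by with few microscopes, provided that the right laboratories buy them. Shin, Lee, Eswaran and Procaccia~\cite{SLEP} model this as a game on a network and argue that borrowers should pay owners a fee. Without a fee, every equilibrium can cost $\Theta(n/k)$ times the optimum, where $n$ is the number of nodes and $k$ is the sharing radius. With a suitable fee, some equilibrium is optimal.

This guarantee concerns the best equilibrium. The worst one can be off by a factor of $\Omega(n/k)$ at every fee, and by $\Omega(n)$ once the fee exceeds half the price~\cite{SLEP}. An organization can set the fee, but it does not get to choose the equilibrium. Is there a fee under which the players arrive at an efficient equilibrium by themselves?

We study this question under \emph{logit dynamics}~\cite{Blume}, in which players keep revising their choices and make costly mistakes less often than cheap ones. The profiles that keep a positive share of the time as the noise vanishes are called \emph{stochastically stable}. For a benefit $b$, a price $p$ and a fee $a$ with $0<a<p<b$, we prove the following.

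\begin{compactitem}
\item \emph{Fees that select the optimum.} If $a=b/2$ or $a\ge\max(2p/3,2p-b)$, the stochastically stable profiles are exactly the social optima. Setting such a fee requires no knowledge of the network, of $n$, or of $k$.
\item \emph{All other fees fail badly.} For any other fixed $a,b,p$, there are networks on which \emph{every} stochastically stable profile costs $\Omega(n/k)$ times the optimum. This order is tight, and it is the order of the inefficiency of equilibria with no fee at all.
\item \emph{A different recommendation.} The fee suggested in~\cite{SLEP} on the basis of the best equilibrium is below $p/2$, so it always falls in the second class. When $b\ge4p/3$, the first class consists precisely of the fees $a\ge 2p/3$.
\end{compactitem}

The second result is the harder one. Outside the first class, passing the role of owner from one node to a neighbor can be cheaper than passing it back. We build a network that turns this asymmetry, however small, into a ratchet that accumulates unnecessary owners.

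Section~\ref{sec:model} describes the game and the dynamics. Section~\ref{sec:analysis} states the results and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:related} covers related work and Section~\ref{sec:final} concludes. Three auxiliary lemmas are proved in the appendix.

\section{The Model}\label{sec:model}

\subsection{Shareable Goods Game with Access Costs}

We use the game SGG-AC of~\cite{SLEP}. Fix an undirected network on $n$ nodes, an integer $k\ge1$, and $0<a<p<b$. Throughout, two distinct nodes are called \emph{neighbors} if they are within $k$ hops, and $\SN[i]$ consists of $i$ and its neighbors.

Node $i$ chooses $s_i\in\SN[i]$. If $s_i=i$, it is an \emph{owner}. Otherwise it \emph{follows} $s_i$; it is then a \emph{renter} if $s_i$ is an owner, and \emph{stranded} if not. Table~\ref{tab:utility} gives the utilities, where
\[
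c=p-a,\qquad \mu=b-a>c .
\]

\begin{table}[h]
\centering
\caption{Utility of a node with $f$ followers.}\label{tab:utility}
\begin{tabular}{c|c|c}
\toprule
state & utility $u_i$ & gain over renting\\
\midrule
owner & $b-p+af$ & $af-c$\\
renter & $b-a$ & $0$\\
stranded & $0$ & $-\mu$\\
\bottomrule
\end{tabular}
\end{table}

Let $O(s)$ and $U(s)$ be the sets of owners and of stranded nodes in a profile $s$, and let $\ST=\{s:U(s)=\emptyset\}$. The owner sets of the profiles in $\ST$ are exactly the \emph{dominating sets}, i.e., the sets that intersect every $\SN[i]$. The \emph{social cost} of $s\in\ST$ is $p|O(s)|$. Let $\gamma$ be the least size of a dominating set. The \emph{social optima} are the profiles in $\ST$ with $\gamma$ owners.

\subsection{Logit Dynamics}

At each step a uniformly random node $i$ picks $\sigma\in\SN[i]$ with probability proportional to $\exp(\beta u_i(\sigma,s_{-i}))$. A change of strategy is a \emph{move}. Its \emph{resistance} is
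\[
r=\max_{\sigma'}u_i(\sigma',s_{-i})-u_i(\sigma,s_{-i}),
\]
and its probability is $\Theta(e^{-\beta r})$ as $\beta\to\infty$ with the game fixed. A move with $r>0$ is a \emph{mistake}. The resistance of a \emph{path} (a sequence of moves) is the sum over its moves. We write $\rho(s,s')$ for the least resistance of a path from $s$ to $s'$, and extend $\rho$ to sets by taking minima.

The chain is irreducible. By the Markov chain tree theorem (see~\cite{FW,Young}), its stationary probabilities are ratios of sums of products of transition probabilities. Hence they satisfy $\pi_\beta(s)=\Theta(e^{-\beta V(s)})$ for a function $V\ge0$ with minimum $0$. Stationarity gives
\begin{equation}\label{eq:V}
V(s')\le V(s)+\rho(s,s').
\end{equation}

\begin{definition}[Stochastic Stability]
A profile $s$ is \emph{stochastically stable}, or \emph{stable} for short, if $V(s)=0$.
\end{definition}

Three facts follow directly from Table~\ref{tab:utility}. We say that an owner \emph{quits} when it moves to any other strategy.
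\begin{compactenum}[(R1)]
\item Buying has resistance at most $c$. It has resistance exactly $c$ if the buyer has no followers and has an owner among its neighbors.
\item Moving to follow a non-owner has resistance at least $b-p$, and at least $\mu$ if the mover has an owner among its neighbors.
\item Quitting with $f$ followers has resistance at least $af-c$.
\end{compactenum}
Every mistake has resistance at least $r_0$, the least positive number of the form $\mu$, $|af-c|$ or $b-p+af$ with $f\in\{0,1,\dots\}$. Note that $r_0\le c$ and that $r_0$ depends only on $a,b,p$.

\section{Analysis of Stable Equilibria}\label{sec:analysis}

\subsection{Definitions and Results}

Theorem~\ref{thm:upper} shows that stable profiles lie in $\ST$, so we may compare them by social cost.

\begin{definition}[Long-Run Prices of Anarchy and Stability]
$\LPoA$ and $\LPoS$ are, respectively, the maximum and the minimum of $|O(s)|/\gamma$ over the stable profiles $s$.
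\end{definition}

\begin{definition}[Balanced Fee]
A fee $a\in(0,p)$ is \emph{balanced} if $a=b/2$ or $a\ge\max(2p/3,\,2p-b)$.
\end{definition}

\begin{theorem}[Any Fee]\label{thm:upper}
Every stable profile is a Nash equilibrium, and $\LPoA\le1+3n/k$.
\end{theorem}

\begin{theorem}[Balanced Fees]\label{thm:good}
If the fee is balanced, then for every network and every $k$ the stable profiles are exactly the social optima.
\end{theorem}

\begin{theorem}[Unbalanced Fees]\label{thm:bad}
If the fee is not balanced, there is $\varepsilon=\varepsilon(a,b,p)>0$ such that, for all $n$ and $k$, some connected network on $n$ nodes has $\LPoS\ge\varepsilon n/k$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Worst-case $\LPoA$ and $\LPoS$ for fixed $a,b,p$ and $n\ge k$.}\label{tab:summary}
\begin{tabular}{c|c|c}
\toprule
 & both equal $1$ & both are $\Theta(n/k)$\\
\midrule
$b\ge4p/3$ & $a\ge2p/3$ & $a<2p/3$\\
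$p<b<4p/3$ & $a=b/2$ or $a\ge2p-b$ & all other $a$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} combines the three theorems. To see where the condition comes from, define
\[
d_1=\min\{c,\ \max(0,a-c)\},\qquad d_2=\min\{c,\ b-p\}.
\]
Suppose that $a>p/2$, and consider an owner $e$ that could rent elsewhere and whose only follower $x$ could not. Ownership can pass to $x$ in two ways: $x$ buys by mistake, or $e$ quits by mistake. The cheaper way has resistance $d_1$. It can also pass back in two ways: $e$ buys by mistake, or $x$ quits and asks $e$ for the good. The cheaper way has resistance $d_2$.

We have $d_1=d_2=c$ exactly when $a\ge\max(2p/3,2p-b)$. The equality $d_1=d_2<c$ forces $a=b/2$, and $a=b/2$ implies $d_1=d_2$. Thus \emph{a fee is balanced if and only if $d_1=d_2$}.

\subsection{Two Tools}

\begin{lemma}\label{lem:drain}
(a) From any profile there is a zero-resistance path into $\ST$ on which no owner quits.
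(b) For any profile $s$ and any $s'\in\ST$, we have $\rho(s,s')\le c\,|O(s')\setminus O(s)|$.
\end{lemma}
\begin{proof}
A best response of a stranded node is to buy or to rent, and it strands nobody. This gives (a). For (b), let the nodes of $O(s')\setminus O(s)$ buy, and apply (a). Renters now have no followers, so each can move to its strategy in $s'$ at no resistance. After that the owners outside $O(s')$ have no followers, and they can do the same.
\end{proof}

In particular, profiles in $\ST$ with the same owners have the same value of $V$. For sets of profiles $A$ and $B$, put
\[
\Phi(A,B)=\min\{V(s)+\rho(s,s'):s\in A,\ s'\in B\}.
\]
The next lemma is a standard type of estimate. Part (a) expresses that stationary flows balance, and part (b) is a form of Ellison's radius--coradius argument~\cite{Ellison}. Appendix~\ref{app:flow} has a proof.

\begin{lemma}\label{lem:flow}
Let $Z$ be a nonempty set of profiles and let $0<M\le\infty$. Suppose that $\rho(y,Z)=0$ for every $y$ with $\rho(Z,y)<M$.
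\begin{compactenum}[(a)]
\item If nonempty sets $A,B$ partition $Z$ and $\Phi(A,B)<M$, then $\Phi(B,A)\le\Phi(A,B)$.
\item If $\rho(y,Z)<M$ for all $y$, then every stable profile is reached at zero resistance from a stable profile in $Z$.
\end{compactenum}
\end{lemma}

\subsection{Efficiency under Any Fee}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call $x$ a \emph{private node} of an owner $o$ if $o$ is the only owner in $\SN[x]$. Call an owner \emph{crowded} if it has an owner among its neighbors. Let $Z$ consist of the profiles in $\ST$ in which every crowded owner has more than $c/a$ private nodes. In such a profile, owners strictly prefer owning and renters strictly prefer renting. So it is a Nash equilibrium, and moves of zero resistance, which only reassign renters, do not leave $Z$.

Every profile has a zero-resistance path to $Z$. First enter $\ST$. If a crowded owner has at most $c/a$ private nodes, move its other followers away, let it rent, and let its private nodes best-respond one at a time. These nodes have no followers, so each buys only if no neighbor owns. We return to $\ST$ with fewer crowded owners, and repeat. By Lemma~\ref{lem:flow}(b) with $M=\infty$, all stable profiles lie in $Z$.

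In a profile of $Z$, every owner $o$ has a private node $x$, possibly $o$ itself. Let $\ell\le k$ be their distance. All $\ell+1$ nodes of a shortest $x$--$o$ path are strictly closer to $o$ than to any other owner. If the component of $o$ contains another owner, the nearest one is at a distance $\ell'\ge k+1-\ell$, and at least $\ell'/2$ nodes on a shortest path to it are strictly closest to $o$. Now $\max(\ell+1,\ell'/2)\ge(\ell+1+\ell')/3>k/3$. Hence at most $3n/k$ owners share their component with another owner. The remaining owners number at most $\gamma$.
\end{proof}

\subsection{Efficiency under Balanced Fees}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
For every profile $s$, the set $D(s)=O(s)\cup U(s)$ is dominating.

Suppose first that $a=b/2$, so that $\mu=a>c$. Put $H=c|O|+a|U|$. By Table~\ref{tab:utility}, every move decreases $H$ by exactly the mover's gain in utility. Detailed balance then gives $\pi_\beta\propto e^{-\beta H}$, as in any exact potential game~\cite{Blume}. Since $H(s)=c|D(s)|+(a-c)|U(s)|$, the minimizers of $H$ are the social optima.

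Now suppose that $a\ge\max(2p/3,2p-b)$, that is, $a\ge2c$ and $\mu\ge2c$. Put $\Psi=c|O|+2c|U|=c|D|+c|U|$. We claim that every move $y\to y'$ of resistance $r$ satisfies
\begin{equation}\label{eq:psi}
\Psi(y)+r\ \ge\ \max\{\Psi(y'),\ c\,|D(y)\cup D(y')|\}.
\end{equation}
Let the mover have $f$ followers.
\begin{compactenum}[{Case} 1.]
\item An owner quits. Then $f$ nodes join $D$. If it rents, $\Psi$ rises by $(2f-1)c\le af-c\le r$. If it becomes stranded, $\Psi$ rises by $(2f+1)c\le af-c+\mu\le r$. In both cases $r\ge fc$.
\item A renter becomes stranded. One node joins $D$, and $\Psi$ rises by $2c\le\mu\le r$.
\item A renter buys. One node joins $D$. If $f=0$, then $\Psi$ rises by $c=r$. If $f\ge1$, then $\Psi$ falls, and $\Psi(y)\ge c|D(y)|+c$ because the followers were stranded.
\item A renter changes owners, or a stranded node moves. No node joins $D$, and $\Psi$ does not rise.
\end{compactenum}
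This proves~\eqref{eq:psi}.

Let $v$ be the minimum of $V(s)-c|O(s)|$ over $\ST$, let $A$ be the set of minimizers, and let $\SD$ be the family of their owner sets. By Lemma~\ref{lem:drain}, $A$ contains every profile in $\ST$ whose owner set is in $\SD$. Suppose that $B=\ST\setminus A$ is nonempty, and let $h$ be the least value of $|D\cup D'|$ over dominating sets $D\in\SD$ and $D'\notin\SD$. Lemma~\ref{lem:drain}(b) gives $\Phi(A,B)\le v+ch$.

On the other hand, a path from $s\in B$ to $A$ contains a move $y\to y'$ with $D(y)\notin\SD$ and $D(y')\in\SD$. Applying~\eqref{eq:psi} to all moves up to and including this one shows that the path has resistance at least $ch-c|O(s)|$. Since $V(s)>v+c|O(s)|$, we get $\Phi(B,A)>v+ch$. This contradicts Lemma~\ref{lem:flow}(a) with $Z=\ST$ and $M=\infty$.

Hence $V(s)=v+c|O(s)|$ on all of $\ST$. Stable profiles lie in $\ST$ by Theorem~\ref{thm:upper}, so they are exactly the social optima.
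\end{proof}

\section{Social Inefficiency under Unbalanced Fees}\label{sec:lower}

We now prove Theorem~\ref{thm:bad}. There are two regimes: $d_1<d_2$ (\emph{Regime I}) and $d_1>d_2$ (\emph{Regime II}). In Regime II we have $a>c$ and $d_2=b-p$. Set
\[
\lambda=\min(d_1,d_2),\qquad \Lambda=\max(d_1,d_2)\le c,\qquad \delta=\Lambda-\lambda>0,
\]
\[
q=\lceil4c/\delta\rceil,\qquad M=(3q+5)c,\qquad K=\lceil M/r_0\rceil,\qquad m=K+1,\qquad F=\frac{M+c}{a}+K,
\]
and fix an integer $R>q+K+(m+K+7)F$. These constants depend only on $a,b,p$, as do the constants hidden in $O(\cdot)$ in this section. The only growing parameter besides $k$ is an integer $L\ge4m$.

The network will support \emph{stages} $0,1,\dots,L$, each with one more owner than the last. Entering a stage requires $q$ handovers of the kind described after Table~\ref{tab:summary}. From the preceding stage, these handovers are as easy to make as to undo. From the following stage, each is harder to make than to undo by $\delta$. We show that this drives the dynamics to stage $L$.

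\subsection{The Network}

The following nodes are called \emph{variables}.
\begin{compactitem}
\item \emph{Tokens} $y_j$ for $0\le j<2L+m$. For $0\le t\le L$, the \emph{window} $W_t$ consists of the tokens $y_j$ with $2t\le j<2t+\min(t+4,m)$.
\item \emph{Surplus nodes} $g_i$ for $m-4<i\le L$. Put $C_t=W_t\cup\{g_i:i\le t\}$. Then $|C_t|=t+4$ and $|C_{t+1}\setminus C_t|=3$.
\item Three \emph{banks}, indexed modulo $3$, of $q$ \emph{pairs} each. A pair consists of two \emph{partners}, one \emph{exposed} and one \emph{hidden}. The \emph{key} of the pair is the exposed node in Regime I and the hidden node in Regime II. The other partner is the \emph{mate}.
\end{compactitem}
The variables that are not hidden form the \emph{core}.

\begin{definition}[Stages]
A set of nodes \emph{meets stage $t$} if it contains $C_t$, every key of bank $t$, and at least one node of every pair of bank $t+1$. A profile meets stage $t$ if its owner set does. Relative to stage $t$, bank $t+1$ is \emph{locked} and bank $t+2$ is \emph{free}.
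\end{definition}

We enforce these conditions through covering constraints, using only linearly many. The next two lemmas are proved in Appendices~\ref{app:clauses} and~\ref{app:network}.

\begin{lemma}\label{lem:clauses}
There is a family of $O(L)$ sets of variables, called \emph{clauses}, with the following properties.
\begin{compactenum}[(a)]
\item Each clause contains a core node, at most one surplus node, and nodes from at most one pair of each bank.
\item A set that meets some stage intersects every clause.
\item A set of variables that intersects every clause, and has at most $K$ tokens outside some window, meets some stage.
\end{compactenum}
\end{lemma}

Give each clause $R$ nodes of its own, called its \emph{guards}.

\begin{lemma}\label{lem:network}
For every $k\ge1$ there is a connected network consisting of the variables, the guards, and $O(kL)$ further nodes, called \emph{connectors}, with the following $k$-hop neighborhoods.
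\begin{compactenum}[(a)]
\item Every core node is a neighbor of all other core nodes and of all connectors.
\item Apart from connectors, the neighbors of a guard are the members of its clause, and the neighbors of a hidden node are its partner and the guards of the clauses containing it.
\item A connector is a neighbor of at most one guard and at most one hidden node.
\end{compactenum}
Any number of further connectors can be added while keeping these properties.
\end{lemma}

We work in this network and use two consequences repeatedly. First, the sets $\SN[x]$ for the hidden nodes $x$ of one bank are pairwise disjoint. Second,
\begin{equation}\label{eq:covered}
\text{in a profile that meets some stage, every non-hidden node has an owner among its neighbors.}
\end{equation}

Let $Z_t$ be the set of profiles in $\ST$ whose owners are exactly
\begin{compactitem}
\item the nodes of $C_t$ and the keys of bank $t$,
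\item one node from each locked pair, and
\item for each free hidden node $x$, one node of $\SN[x]$, called the \emph{supplier} of $x$.
\end{compactitem}
The nodes in the first two items dominate everything except the free hidden nodes. So every such choice is a dominating set, of size $t+4+3q$. In particular, $\gamma\le3q+4$. The sets $Z_t$ are pairwise disjoint; let $Z$ be their union. By Lemma~\ref{lem:drain}(b),
\begin{equation}\label{eq:coradius}
\rho(s,Z)\le(3q+4)c<M\quad\text{for every profile }s.
\end{equation}

\subsection{Resistances in the Network}

Call a node \emph{active} if it is an owner or has a follower. In a profile of $\ST$, only owners are active. A move activates at most one node, either because that node buys or because the mover starts to follow it.

\begin{claim}\label{cl:near}
Every profile on a path of resistance less than $M$ from $Z$ meets some stage. A profile that meets stage $t$ has a zero-resistance path to $Z_t$.
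\end{claim}
\begin{proof}
For the second statement, apply Lemma~\ref{lem:drain}(a). The owners then include the owner set of a profile in $Z_t$, and Lemma~\ref{lem:drain}(b) applies.

For the first, let the path start in $Z_t$, and stop it at the first profile $s$ that meets no stage. It contains at most $K$ mistakes. By~\eqref{eq:covered}, (R1) and (R2), activating a non-hidden node is a mistake. So at most $K$ non-hidden nodes, besides the initial owners, have ever been active. By Lemma~\ref{lem:clauses}(c), some clause $Q$ contains no owner in $s$.

Each guard of $Q$ owns, follows a connector, or follows a member of $Q$. By Lemma~\ref{lem:network}(c), guards of the first two kinds correspond to distinct active guards or connectors. There are at most $q+K$ of these, since only suppliers can be such owners initially.

The clause $Q$ has at most $m+K+7$ active members: $m+K$ tokens, one surplus node and six nodes from pairs. Each is a non-owner, and a non-owner has at most $F$ followers. Indeed, by (R3) it had fewer than $(M+c)/a$ followers when it last quit, or it had none at the start if it never owned, and each later follower made a mistake. Thus $R\le q+K+(m+K+7)F$, contrary to the choice of $R$.
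\end{proof}

By Claim~\ref{cl:near} and~\eqref{eq:coradius}, both parts of Lemma~\ref{lem:flow} apply to $Z$ and $M$.

\begin{claim}\label{cl:up}
From a profile in $Z_t$ we can reach a profile in $Z_t$ whose owner set differs only in one of the following ways.
\begin{compactenum}[(a)]
\item The owner of a given locked pair changes, at resistance at most $c$.
\item A given free hidden node $x$ replaces its supplier $z\ne x$, at resistance at most $d_1$.
\item In Regime II, a given free hidden node that is its own supplier is replaced by its partner, at resistance at most $d_2$.
\end{compactenum}
\end{claim}
\begin{proof}
Lemma~\ref{lem:drain}(b) gives the bound $c$ in each case. For (b), we may instead reassign renters so that only $x$ follows $z$. By~\eqref{eq:covered}, $z$ can then rent, at resistance $\max(0,a-c)$, and $x$ buys at no resistance. For (c), reassign renters so that the hidden node has no followers. It has no owner among its neighbors, so following its partner has resistance $b-p=d_2$. The partner then buys at no resistance, because $a>c$.
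\end{proof}

\begin{claim}\label{cl:low}
Consider a path of resistance $r<M$ that starts in $Z_t$.
\begin{compactenum}[(a)]
\item If $j$ tokens outside $W_t$ own at the end, then $r\ge jc$.
\item If $j$ keys of bank $t+2$ own at the end but not at the start, then $r\ge j\Lambda$.
\end{compactenum}
\end{claim}
\begin{proof}
By Claim~\ref{cl:near}, \eqref{eq:covered} applies throughout. Neither a token nor any of its neighbors is hidden, so activating a token has resistance at least $c$. This proves (a). In Regime I, keys are not hidden, so activating one has resistance at least $\min(c,b-p)=\Lambda$. This proves (b) in that regime.

In Regime II, each of the $j$ keys $x$ starts as a renter without followers. Consider the first move after which this fails. Either $x$ buys, or $x$ follows a non-owner, or a neighbor of $x$ follows $x$, or the owner from which $x$ rents quits. Neighbors of $x$ are not hidden, so these moves have resistance at least $c$, $\mu$, $\mu$ and $a-c$, respectively. Each of these is at least $d_1=\Lambda$. The mover lies in $\SN[x]$, so different keys give different moves.
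\end{proof}

\begin{claim}\label{cl:within}
Consider a path of resistance $r$ from $Z_t$ to $Z_t$ that meets stage $t$ throughout, and compare its two ends.
\begin{compactenum}[(a)]
\item If the owner of a locked pair has changed, then $r\ge c$.
\item If a supplier $z\ne x$ of a free hidden node $x$ has been replaced, then $r\ge d_1$.
\item If a free hidden node $x$ has been replaced as its own supplier, then $r\ge d_2$.
\end{compactenum}
\end{claim}
\begin{proof}
Suppose that a node other than a free hidden node moves to follow a non-owner. Then it has an owner among its neighbors. This is~\eqref{eq:covered} if it is not hidden. If it is hidden, its partner must own, because stage $t$ is met after the move. So any such move has resistance at least $\mu>c$.

(a) Consider the move that first activates the other node $z$ of the pair. Just before it, the partner of $z$ owns, so if $z$ buys, the resistance is $c$. Otherwise a neighbor of $z$ follows $z$. No free hidden node is a neighbor of $z$, so the resistance exceeds $c$.

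(b) Consider the first move in which $z$ quits or another node of $\SN[x]$ is activated. Until then $x$ rents from $z$. Quitting therefore has resistance at least $\max(0,a-c)$, and activation by buying has resistance $c$. Activation by following has resistance at least $\mu$: the only free hidden node that could be the mover is $x$, and $x$ has the owner $z$ as a neighbor.

(c) A neighbor of $x$ must be activated. It is not hidden, so this has resistance at least $\min(c,b-p)$.
\end{proof}

\subsection{Only the Last Stage Is Stable}

Let $\varphi=\min_{t\ne t'}\Phi(Z_t,Z_{t'})$. We first use the difficulty of moving backward to show that all changes of stage are rare.

\begin{claim}\label{cl:back}
$\varphi\ge4c$.
\end{claim}
\begin{proof}
Suppose that $\varphi<4c$. Split the stages into a lower and an upper interval so as to separate two stages that attain $\varphi$. By Lemma~\ref{lem:flow}(a), the value $\varphi$ is attained from the upper interval to the lower one. So there are $t'<t$, a profile $s\in Z_t$, and a path of resistance $r$ from $s$ to $Z_{t'}$, with $V(s)+r=\varphi$.

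If $t'\le t-2$, then $|W_{t'}\setminus W_t|\ge4$, and Claim~\ref{cl:low}(a) gives $r\ge4c$, which is impossible. Hence $t'=t-1$, and the same claim gives $r\ge2c$.

Define the \emph{level} of a profile in $Z_t$ as the number of free keys that own, and let $v_j$ be the minimum of $V$ at level $j$. We show by induction on $j$ that
\begin{equation}\label{eq:level}
v_j+\lambda<\varphi\quad\Longrightarrow\quad v_j\ge j\delta .
\end{equation}
This is trivial for $j=0$. Let $j\ge1$ satisfy the hypothesis, and let $A$ be the set of profiles in $Z_t$ of level at least $j$. A free key can be replaced at resistance at most $\lambda$, by Claim~\ref{cl:up}(b) in Regime I and Claim~\ref{cl:up}(c) in Regime II. So Lemma~\ref{lem:flow}(a) gives
\[
\Phi(Z\setminus A,A)\le\Phi(A,Z\setminus A)\le v_j+\lambda<\varphi .
\]
By the definition of $\varphi$, a path attaining the left side starts in $Z_t$, at some level $i<j$. Claim~\ref{cl:low}(b) yields $v_i+(j-i)\Lambda\le v_j+\lambda$. Thus $v_i+\lambda<\varphi$, so $v_i\ge i\delta$ by induction, and $v_j\ge i\delta+(j-i)\Lambda-\lambda\ge j\delta$. This proves~\eqref{eq:level}.

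Now let $j$ be the level of $s$. We have $v_j+\lambda<V(s)+2c\le\varphi$, so $V(s)\ge j\delta$. Bank $t-1$ is bank $t+2$, and all of its keys own in $Z_{t-1}$. So $r\ge(q-j)\Lambda$ by Claim~\ref{cl:low}(b). Therefore $\varphi\ge q\delta\ge4c$, a contradiction.
\end{proof}

Call a path of resistance $r$ from $s\in Z_t$ \emph{cheap} if $V(s)+r<4c$. By Claims~\ref{cl:near} and~\ref{cl:back}, every profile on a cheap path meets stage $t$ and no other stage. In particular, if a cheap path ends in $Z$, then it ends in $Z_t$ and Claim~\ref{cl:within} applies to it.

\begin{claim}\label{cl:forward}
For $t<L$, no profile in $Z_t$ is stable.
\end{claim}
\begin{proof}
Suppose that $Z_t$ contains a stable profile. We find one that is ready to advance.

\emph{Step 1: the locked bank.} Let $j$ be the largest number of locked keys that own in a stable profile of $Z_t$, and suppose that $j<q$. Let $A$ be the set of profiles in $Z_t$ in which more than $j$ locked keys own. Claim~\ref{cl:up}(a) gives $\Phi(Z\setminus A,A)\le c$. By Lemma~\ref{lem:flow}(a), some $s\in A$ has a path of resistance $r$ to $Z\setminus A$ with $V(s)+r\le c$. This path is cheap, so $r\ge c$ by Claim~\ref{cl:within}(a). Then $s$ is stable, contrary to the choice of $j$. Hence $j=q$.

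\emph{Step 2: the free bank.} Among the stable profiles of $Z_t$ in which all locked keys own, choose $s^*$ with the largest number $j$ of free mates that own. Suppose that $j<q$. Let $A$ now be the set of profiles in $Z_t$ in which all locked keys and more than $j$ free mates own. We first show that
\begin{equation}\label{eq:enter}
\Phi(Z\setminus A,A)\le\Lambda .
\end{equation}
Take a free pair whose mate does not own in $s^*$, and let $x$ be its hidden node. In Regime I the mate is $x$, and Claim~\ref{cl:up}(b) gives~\eqref{eq:enter}. In Regime II, if $x$ is its own supplier, Claim~\ref{cl:up}(c) gives~\eqref{eq:enter}.

In the remaining case, replace the supplier of $x$ by $x$ in $O(s^*)$, and let $A'$ be the set of profiles in $Z_t$ with the resulting owner set. Claim~\ref{cl:up}(b) and Lemma~\ref{lem:flow}(a) give $\Phi(A',Z\setminus A')\le\Phi(Z\setminus A',A')\le d_1$. A path attaining the left side is cheap and changes the owner set, so it has resistance at least $\min(c,d_1,d_2)=d_2$ by Claim~\ref{cl:within}. Hence some $s'\in A'$ has $V(s')\le d_1-d_2$. Applying Claim~\ref{cl:up}(c) to $s'$ gives~\eqref{eq:enter}.

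By~\eqref{eq:enter} and Lemma~\ref{lem:flow}(a), some $s\in A$ has a path of resistance $r$ to $Z\setminus A$ with $V(s)+r\le\Lambda$. This path is cheap, and it replaces a locked key or a free mate. In the first case $r\ge c\ge\Lambda$. In the second, $r\ge\Lambda$ by Claim~\ref{cl:within}(c) in Regime I and Claim~\ref{cl:within}(b) in Regime II. So $s$ is stable, contrary to the choice of $s^*$. Hence $j=q$.

\emph{Step 3: advancing.} In $s^*$, all keys of bank $t+1$ and all mates of bank $t+2$ own. Let the three nodes of $C_{t+1}\setminus C_t$ buy. This path has resistance at most $3c$, so it is cheap. Yet it ends in a profile that meets stage $t+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
By Lemma~\ref{lem:flow}(b) and Claim~\ref{cl:forward}, every stable profile is reached at zero resistance from a stable profile in $Z_L$. Such a path is cheap, so every stable profile meets stage $L$ and has at least $L+4$ owners. Hence $\LPoS\ge(L+4)/(3q+4)$.

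The network has at most $CkL$ nodes for some $C=C(a,b,p)$. Given $n$ and $k$, take $L=\lfloor n/(Ck)\rfloor$. If $L\ge4m$, add connectors until there are exactly $n$ nodes; then $\LPoS\ge n/(Ck(3q+4))$. If $L<4m$, then $n/k<4mC$, and for small enough $\varepsilon$ any connected network will do, since $\LPoS\ge1$.
\end{proof}

\section{Related Work}\label{sec:related}

The game is due to Shin et al.~\cite{SLEP}. With $\xi=\lceil p/a\rceil-1$, they show that its worst-case price of anarchy is $\Theta(\max(n/k,n/\xi))$, and that an optimal equilibrium exists if $\xi\le\max(2\lfloor k/2\rfloor+1,2)$. They recommend the largest such $\xi$. They also prove that a noiseless best-response procedure converges, and they evaluate its outcomes by simulation. Our proof of Theorem~\ref{thm:upper} adapts their procedure for removing owners with few followers, and their packing argument. Other extensions of network public goods games limit the number of borrowers~\cite{GGHN} or direct the edges~\cite{PP}.

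The closest work on equilibrium selection concerns the best-shot game, which has $k=1$ and no fee. Boncinelli and Pin~\cite{BP} show that its stochastically stable states depend on the kind of mistakes allowed, and can be the equilibria with the most contributors. Dall'Asta, Pin and Ramezanpour~\cite{DPR} give an annealing mechanism by which a planner reaches an equilibrium with the fewest contributors in the limit. Even that equilibrium can cost $\Theta(n)$ times the optimum~\cite{SLEP}. Theorem~\ref{thm:good} selects the optimum itself, and the only intervention is a fixed fee.

Prices that make a game's potential equal to social welfare are a known way to make logit dynamics efficient~\cite{Sandholm}, and the case $a=b/2$ is in this spirit. Our argument for the other balanced fees does not use an exact potential. It resembles the weak reversibility condition of Hajek~\cite{Hajek}. Resistance methods go back to Freidlin and Wentzell~\cite{FW} and Young~\cite{Young}, and Al\'os-Ferrer and Netzer~\cite{AN} develop them for logit dynamics in general games. The idea of extracting directed motion from a failure of detailed balance is familiar from thermal ratchets in physics~\cite{Magnasco}.

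The inefficiency of stochastically stable states was proposed as a measure by Chung, Ligett, Pruhs and Roth~\cite{CLPR}. Asadpour and Saberi~\cite{AS} and Penna~\cite{Penna} study it under logit dynamics in other games. Our $\LPoA$ and $\LPoS$ are instances of these notions. We know of no earlier analysis of stochastic stability for the game with access costs.

\section{Final Words}\label{sec:final}

A small fee is enough for an optimal equilibrium to exist. For noisy players to select it on every network, the fee must be balanced, and so must exceed half the price, however far the good can be shared. Within this model, an organization that knows only that $b\ge4p/3$ should charge at least two thirds of the price.

Our results concern the stationary distribution of logit dynamics on a fixed network as the noise vanishes. They give no useful bound on the time needed to approach it, and they do not cover other models of mistakes. The networks of Theorem~\ref{thm:bad} are also carefully engineered. It remains open whether lower fees come close to the optimum in the long run on trees, on planar networks, or on real social networks.

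\begin{thebibliography}{99}\small
\bibitem{AN} C. Al\'os-Ferrer and N. Netzer. The logit-response dynamics. \emph{Games and Economic Behavior}, 68(2):413--427, 2010.
\bibitem{AS} A. Asadpour and A. Saberi. On the inefficiency ratio of stable equilibria in congestion games. In \emph{WINE}, 2009.
\bibitem{Blume} L. E. Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424, 1993.
\bibitem{BP} L. Boncinelli and P. Pin. Stochastic stability in best shot network games. \emph{Games and Economic Behavior}, 75(2):538--554, 2012.
\bibitem{CLPR} C. Chung, K. Ligett, K. Pruhs, and A. Roth. The price of stochastic anarchy. In \emph{SAGT}, 2008.
\bibitem{DPR} L. Dall'Asta, P. Pin, and A. Ramezanpour. Optimal equilibria of the best shot game. arXiv:1002.3572, 2010.
\bibitem{Ellison} G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Review of Economic Studies}, 67(1):17--45, 2000.
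\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{GGHN} S. Gerke, G. Gutin, S.-H. Hwang, and P. R. Neary. Public goods in networks with constraints on sharing. arXiv:1905.01693, 2019.
\bibitem{Hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research}, 13(2):311--329, 1988.
\bibitem{Magnasco} M. O. Magnasco. Forced thermal ratchets. \emph{Physical Review Letters}, 71:1477--1481, 1993.
\bibitem{PP} C. Papadimitriou and B. Peng. Public goods games in directed networks. arXiv:2106.00718, 2021.
\bibitem{Penna} P. Penna. The price of anarchy and stability in general noisy best-response dynamics. arXiv:1512.04017, 2015.
\bibitem{Sandholm} W. H. Sandholm. Pigouvian pricing and stochastic evolutionary implementation. \emph{Journal of Economic Theory}, 132:367--382, 2007.
\bibitem{SLEP} K. Shin, E. Lee, D. Eswaran, and A. D. Procaccia. Why you should charge your friends for borrowing your stuff. In \emph{IJCAI}, 2017. arXiv:1705.07343.
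\bibitem{Young} H. P. Young. The evolution of conventions. \emph{Econometrica}, 61(1):57--84, 1993.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Asymptotic notation here refers to $\beta\to\infty$ with the game fixed. An \emph{excursion} runs from a profile in $Z$ until the chain is next in $Z$. We first show that, for finite $\theta\le M$,
\begin{equation}\label{eq:exc}
\Pr[\text{an excursion accumulates resistance at least }\theta]=O(e^{-\beta\theta}).
\end{equation}
While the accumulated resistance is below $\theta$, the current profile has a zero-resistance path to $Z$. The chain follows such a path with probability bounded away from zero. So the expected number of steps until the excursion ends or makes its next mistake is $O(1)$. Consequently, the probability that its next mistake is a given move of resistance $r$ is $O(e^{-\beta r})$. Only finitely many sequences of mistakes first reach a total of $\theta$ or more at their last term. Multiplying along each sequence and summing gives~\eqref{eq:exc}.

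(a) The chain observed only in $Z$ has stationary distribution proportional to $\pi_\beta$, so its flow from $A$ to $B$ equals its flow from $B$ to $A$. A path attaining $\Phi(A,B)$ contains an excursion from $A$ to $B$. By~\eqref{eq:V}, this excursion alone contributes $\Omega(e^{-\beta\Phi(A,B)})$ to the first flow. By~\eqref{eq:exc}, the second flow is at most
\[
\sum_{s\in B}\pi_\beta(s)\,O\bigl(e^{-\beta\min(M,\rho(s,A))}\bigr)=O\bigl(e^{-\beta\min(M,\Phi(B,A))}\bigr).
\]
Hence $\min(M,\Phi(B,A))\le\Phi(A,B)<M$, which proves (a).

(b) Let $M'=\max_y\rho(y,Z)<M$. From any profile, the expected time to reach $Z$ is $O(e^{\beta M'})$. Suppose that $\rho(y,Z)>0$. Then $M$ is finite and $\rho(Z,y)\ge M$. By~\eqref{eq:exc}, the expected number of visits to $y$ in an excursion is $O(e^{-\beta(M-M')})$. The probability $\pi_\beta(y)$ is the sum of these expectations over the starting profiles $z\in Z$, weighted by $\pi_\beta(z)$. So $y$ is not stable.

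Thus a stable profile $y$ has a zero-resistance path to some $z\in Z$, and all profiles on this path are stable by~\eqref{eq:V}. Let $S=\{s:\rho(z,s)=0\}$. Every move out of $S$ is a mistake, so the stationary flow out of $S$ tends to zero. If $y\notin S$, the path enters $S$ by a zero-resistance move from a stable profile, so the flow into $S$ stays bounded away from zero. The two flows are equal, and therefore $y\in S$. \qed

\section{Proof of Lemma~\ref{lem:clauses}}\label{app:clauses}

Let $X$ be a set of variables that meets no stage and has at most $K$ tokens outside a window $W_t$. For each such $X$ and $t$ we construct a clause $Q$ that is disjoint from $X$ and satisfies (a) and (b). The family of all these clauses then satisfies (c).

Since $m>K$, there is a residue $h$ modulo $m$ such that $X\setminus W_t$ contains no token $y_j$ with $j\equiv h$. Let $g_i$ be the first surplus node missing from $X$, with $i=\infty$ if there is none. Put $\tau=\min(t,i)$ and
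\[
E=\{y_j: j<3m\ \text{ or }\ |j-2\tau|<2m\}.
\]
The set $E$ contains every window with fewer than $m$ tokens, and every window that has a token with index in $[2\tau,2\tau+m)$. Let $Q$ consist of
\begin{compactenum}[(1)]
\item the tokens in $E\setminus X$;
\item the tokens $y_j\notin E$ with $j\equiv h$, restricted to $j<2\tau$ if $i<t$;
\item the node $g_i$, if $i\le\tau+2\,m$;
\item from each bank, one pair disjoint from $X$ if there is one, and otherwise one key missing from $X$ if there is one.
\end{compactenum}
The tokens in (2) lie outside $W_t$: if $i\ge t$ then $W_t\subseteq E$, and if $i<t$ their indices are below $2t$. So $Q\cap X=\emptyset$.

\emph{The number of clauses.} The clause $Q$ is determined by $\tau$, the residue $h$, whether $i<t$, the subset $X\cap E$ of at most $7m$ tokens, an optional index in $[\tau,\tau+2m]$, and the choices in (4). This gives $O(1)$ clauses for each $\tau$, and $O(L)$ in all.

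\emph{Property (a).} Only the presence of a core node needs proof. If $i<t$, then $g_i\in Q$. Otherwise (2) is nonempty, since $L\ge4m$ gives at least nine tokens in each residue class and $E$ contains at most seven of them.

\emph{Property (b).} Suppose that a set $Y$ meets stage $t'$ and is disjoint from $Q$. We show that $X$ meets stage $t'$, which is a contradiction. By (4), $X$ contains all keys of bank $t'$ and a node of each pair of bank $t'+1$. If $g_i\in Q$, then $g_i\notin Y$, and so $t'<i$.

Suppose that $W_{t'}\not\subseteq E$. Then $W_{t'}$ has $m$ tokens, so it contains some $y_j$ with $j\equiv h$, and its indices avoid $[2\tau,2\tau+m)$. If $i\ge t$, this means that $y_j\notin W_t$. If $i<t$, then $t'<i=\tau$, so $j<2\tau$ and again $y_j\notin W_t$. In either case $y_j\notin X$, and $y_j\in Q$ by (1) or (2). This is impossible, because $y_j\in Y$.

Hence $W_{t'}\subseteq E$, and (1) gives $W_{t'}\subseteq X$. Also $y_{2t'}\in E$ implies $t'<\tau+2m$, so $t'<i$ holds even when $g_i\notin Q$. Thus $C_{t'}\subseteq X$, and $X$ meets stage $t'$. \qed

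\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

Make the core a clique. Add the following gadgets, all of whose new nodes are connectors.
\begin{compactenum}[(1)]
\item Join each hidden node to its partner by a path of length $k$.
\item Attach a path of length $k-1$ to each guard, and join its far end to every core node of the guard's clause. When $k=1$, the far end is the guard itself.
\item Join each guard to each hidden node of its clause by a path of length $k$. If $k\ge2$, put $\ell=\lfloor k/2\rfloor$. At each of the positions $\ell$ and $k-\ell$ on this path, attach a side path with $k-\ell$ new nodes, and join its far end to every core node.
\end{compactenum}
There are $O(L)$ guards, and a clause has at most three hidden nodes. So there are $O(kL)$ connectors. Every clause contains a core node, so the network is connected.

A connector in (1) or (2) is within $k-1$ hops of some core node, and hence within $k$ hops of all of them. The nodes of the side paths in (3) are also within $k$ hops of every core node. Positions $\ell$ and $k-\ell$ are within $k-\ell+1$ hops of every core node, and each of the positions $1,\dots,k-1$ is within $\ell-1$ hops of one of these two. This proves (a).

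Starting from a guard or a hidden node, a route through one gadget to another non-connector has length at least $k$. It can have length exactly $k$ only when it leads to one of the nodes listed in (b), because a route to the core along a side path has length at least $\ell+(k-\ell+1)=k+1$. This proves (b). It also shows that a connector within $k$ hops of a guard or a hidden node lies in a gadget attached to that node. Each gadget is attached to at most one guard and at most one hidden node, which proves (c).

Finally, a new connector joined to all core nodes is more than $k$ hops from every guard and every hidden node, and it shortens no distance. \qed

\end{document}
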